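# Limits of Admission Control for Bandwidth Sharing with Real-time Traffic

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study *admission control* for real-time traffic when $m$ wireless operators share bandwidth under pairwise balance constraints. The policy of George and Joseph meets every strictly feasible requirement, but comes with no test for recognizing such requirements. We determine the cost of an exact test, for independent clients with known arrival rates. The problem is #P-hard, and under the Exponential Time Hypothesis it cannot be solved in time $2^{o(m)}$ times a polynomial in the input length. We give a matching test that runs in time $2^{O(m)}$ times a polynomial. We also show, with no complexity assumption, that a linear program describing the feasible requirements can need $2^{\Omega(m/\log m)}$ inequalities. These lower bounds hold with one region and pair-dependent sharing bounds, or with $O(m^2)$ regions and a common bound. If balance is imposed per operator instead of per pair, an exact test takes polynomial time.

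## I. Introduction

This paper is about deciding whether a wireless network can carry a given set of real-time clients. Each client needs a minimum rate of packets delivered on time, and an operator should know whether that rate is attainable before it admits the client. For one access point, Hou, Borkar and Kumar [2] gave both an optimal scheduling policy and an efficient exact admission test.

George and Joseph [1] considered several operators that lend spare timeslots to each other, with the lending between each pair kept nearly balanced. They proved that a debt-based policy meets every strictly feasible requirement. They did not characterize these requirements, and we ask how far their result can be extended in that direction.

A small calculation shows the difficulty. Suppose that operators $1,\dots,d$ are each short of one timeslot with probability $1/2$, and let $X_i$ indicate a shortage. Lenders $0,\dots,d$ each have one spare timeslot. Every pair has its own balance constraint, and hence its own shadow price. Let the net value to borrower $i$ of a timeslot from lender $j$ be $a_i(d+1-j)$, for integers $a_1\ge\dots\ge a_d>0$. The best assignment gives lenders $0,1,\dots$ to the active borrowers in order.

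Now let one more borrower value the timeslot of lender $0$ at $\beta$. Serving it moves every other active borrower down by one lender. The expected benefit of this option is therefore

$$E\Big(\beta-\sum_{i=1}^d a_iX_i\Big)^+ .$$

The second difference of this expression in $\beta$ is proportional to the number of solutions of a subset-sum equation. So *the boundary of the feasibility region encodes a counting problem*, although each period only calls for a matching.

### A. Main Contributions

Our results are for the model of [1], with independent aperiodic clients of known rates.

1) We prove that exact admission control is #P-hard. Under the Exponential Time Hypothesis (ETH), its cost must grow exponentially with the number of operators (see Section IV).
2) We construct systems whose feasibility region has no small linear programming description. This needs no complexity assumption (see Section IV).
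3) We give an exact test whose cost is exponential only in the number of operators, matching the ETH bound. The cost becomes polynomial if balance is imposed per operator (see Section V).

### B. Organization of the paper

Section II covers earlier work and Section III sets up the model. The lower bounds are in Section IV and the test is in Section V. Section VI concludes, and the proofs are in the appendices.

## II. Related Work

**On bandwidth sharing for real-time traffic:** The pairwise constraint of [1] is retained in later work on video quality [3], [4]. We know of no earlier complexity result for feasibility under this constraint.

**On feasibility of expected allocations:** The analogous question for auctions is answered by Border's theorem [5], which leads to efficient tests for identical items [6]. The closest work to ours is by Gopalan, Nisan and Roughgarden [7]. They prove #P-hardness in richer auction settings, including unit-demand bidders. We follow their approach of encoding a counting problem in an expected optimum and then passing from optimization to membership. The #P-hardness in Theorem 1 is thus close to their work. We go beyond it with matching bounds on the exponent and with an unconditional lower bound. Approximate tests for auctions can be obtained by sampling [8], and our lower bounds do not exclude such tests here.

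**On polyhedral tools:** Theorem 2 uses the lower bound of Göös, Jain and Watson [9] for independent set polytopes. Transferring such bounds to knapsack polytopes is a known technique [10]. Our test combines three known ideas: inclusion–exclusion over the faces of a polyhedron [11], the small vertex count of polyhedra given by difference constraints [12], and the threshold method for convex closure problems [13].

TABLE I: Notation

| Notation | Description |
|---|---|
| $m,R,N$ | Numbers of operators, regions and clients |
| $T$ | Timeslots in a period |
| $\mathcal N_r^i$ | Clients of operator $i$ in region $r$ |
| $\alpha_n,P_n,q_n$ | Arrival rate, success probability and requirement of client $n$ |
| $\zeta^{(i,j)}$ | Sharing bound of the pair $i,j$ |
| $L$ | Length of the input |

## III. System Model

We use the model of [1]. Time is divided into periods of $T$ timeslots, and every operator owns $T$ timeslots per period in every region.

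**Arrivals:** The variable $A_n(k)\in\{0,1\}$ indicates a packet for client $n$ at the start of period $k$. The packet expires when that period ends. Each $A_n$ is a stationary irreducible Markov chain with mean $\alpha_n$, and different clients are independent. We also assume aperiodicity, and allow constant chains. Let $A_r^i=\sum_{n\in\mathcal N_r^i}A_n$.

**Scheduling and wireless channel:** The variable $b_n(k)\in\{0,1\}$ indicates that client $n$ is scheduled. A scheduled packet is delivered if $I_n(k)=1$, which happens independently with probability $P_n>0$.

### A. Bandwidth Sharing Model

For $j\ne i$, let the integer $S_r^{j\to i}\ge0$ count the timeslots that $j$ lends to $i$ in region $r$. An *action* is a choice of $(\mathbf b,\mathbf S)$ satisfying

$$b_n\le A_n,\qquad \sum_{n\in\mathcal N_r^i}b_n\le T+\sum_{j\ne i}S_r^{j\to i},\tag{1}$$

$$\sum_{i\ne j}S_r^{j\to i}\le (T-A_r^j)^+,\qquad \sum_{j\ne i}S_r^{j\to i}\le (A_r^i-T)^+ .\tag{2}$$

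These are constraints (3)–(8) of [1], with each operator's own use set to its largest value $\min(A_r^i,T)$. Write $\Delta_{ij}=\sum_r(S_r^{j\to i}-S_r^{i\to j})$ for the net borrowing of $i$ from $j$.

### B. Admission Control Problem

A requirement $(\mathbf q,\boldsymbol\zeta)\ge0$ is *feasible* if some causal policy satisfies, for every $\xi>0$, every $n$ and every $i<j$, as $K\to\infty$,

$$\text{Prob}\Big\{\frac1K\sum_{k=1}^K b_n(k)I_n(k)\ge q_n-\xi\Big\}\to1,\tag{3}$$

$$\text{Prob}\Big\{\frac1K\Big|\sum_{k=1}^K\Delta_{ij}(k)\Big|\le\zeta^{(i,j)}+\xi\Big\}\to1.\tag{4}$$

It is *strictly feasible* if $(\mathbf q/\kappa,\kappa\boldsymbol\zeta)$ is feasible for some $\kappa\in(0,1)$. The *feasibility region* is the set of feasible requirements.

*Admission control* is the problem of deciding feasibility. Its input lists the operators, regions and clients, together with $T$ and the rational numbers $\alpha_n,P_n,q_n,\zeta^{(i,j)}$ in binary. Replacing $T$ by $\min(T,N)$ changes nothing, so we take $T\le N$. By Lemma 1 in Appendix A, our running-time results apply equally to deciding strict feasibility.

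## IV. Lower Bounds on Admission Control

Call a system *simple* if $T=1$, every $P_n=1$, arrivals are i.i.d. with $\alpha_n\in\{1/2,1\}$, and each operator has at most two clients per region. We consider two classes of simple systems:

- **Class (a):** one region, with pair-dependent sharing bounds.
- **Class (b):** $m^2/4+1$ regions, with every sharing bound equal to a fixed rational $\zeta_0\in[0,1/2]$.

Class (b) includes exact balance, as well as the bound $0.001$ used in the simulations of [1]. ETH is the hypothesis that 3-SAT on $\nu$ variables needs time $2^{c\nu}$ for some $c>0$.

**Theorem 1.** *In each of the two classes, admission control is #P-hard under polynomial-time Turing reductions. If ETH holds, it cannot be solved in time $2^{o(m)}L^{O(1)}$.*

One might still hope to describe the feasibility region by a small linear program with auxiliary variables, even a program that is hard to find. The next result excludes this.

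**Theorem 2.** *For infinitely many $m$, each class contains a system with $m$ operators for which every polyhedron that projects onto the feasibility region needs $2^{\Omega(m/\log m)}$ inequalities. The region is taken in the variables $(\mathbf q,\boldsymbol\zeta)$ for class (a), and in $\mathbf q$ for class (b).*

For class (a), the exponent is correct up to the factor $\log m$. Such a system has at most $4^m$ arrival vectors, and one copy of the per-period flow constraints for each vector gives a description of size $2^{O(m)}$. Both theorems are proved in Appendix B.

## V. Exact Admission Test

Listing all arrival vectors takes time $2^N$. We now show that the exponential cost can be confined to the number of operators.

Let $\bar q_n=q_n/P_n$. For client weights $\boldsymbol\theta$ and pairwise prices $\boldsymbol\sigma$, define

$$H(\boldsymbol\theta,\boldsymbol\sigma)=E\max_{(\mathbf b,\mathbf S)}\Big[\sum_n\theta_nb_n-\sum_{i<j}\sigma_{ij}\Delta_{ij}\Big],$$

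$$G(\boldsymbol\theta,\boldsymbol\sigma)=H(\boldsymbol\theta,\boldsymbol\sigma)-\sum_n\theta_n\bar q_n+\sum_{i<j}|\sigma_{ij}|\zeta^{(i,j)} .$$

The inner maximization is the per-period problem of [1] with the debts held fixed.

---

**Exact Admission Test**

1) To evaluate $H$, consider each region and each possible set of operators with $A_r^i\le T$. Expand the optimal sharing value as a signed sum over forests on the operators (Lemma 5). Compute the expectation of each term by convolution (Lemma 6).
2) Using these evaluations, minimize the convex function $G$ over $\theta_n\in[0,1]$ and $\sigma_{ij}\in[-1,1]$.
3) Accept if and only if the minimum is zero.

---

### A. Running Time

**Theorem 3.** *The test decides admission control in time $2^{O(m)}L^{O(1)}$.*

In particular, a fixed number of operators can admit clients exactly in polynomial time, however many regions and timeslots they have. By Theorem 1, the exponent is optimal up to a constant factor under ETH.

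The exponential cost comes from keeping a separate account for each pair.

**Theorem 4.** *Suppose that (4) is replaced by one constraint per operator, bounding the absolute time average of $\sum_{j\ne i}\Delta_{ij}$ by $\zeta^i$. Then admission control can be decided in time $L^{O(1)}$.*

Appendix C contains both proofs.

## VI. Conclusions

Under pairwise balance, the optimal policy of [1] can be paired with an exact admission test. For independent aperiodic clients, the cost is single-exponential in the number of operators and polynomial in everything else, and ETH rules out a subexponential cost. Some of the feasibility regions have no polynomial-size linear program at all.

Our lower bounds depend on exponentially fine distinctions between requirements, so they apply only to exact decisions. We leave open the case of one region with a common sharing bound, and whether the factor $\log m$ in Theorem 2 can be removed.

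## Appendix

### A. Preliminaries

We use the following result of Grötschel, Lovász and Schrijver.

**Fact 1** ([14, Theorem 4.3.13]). *Let a convex body be given by a membership oracle, an inner ball and an outer ball. Let a Lipschitz convex function be given by an oracle that evaluates it to any requested accuracy. Its minimum over the body can be approximated within $\eta$ in oracle time polynomial in the dimension, $\log(1/\eta)$, and the encoding lengths of the balls and the Lipschitz constant.*

A *rule* chooses a possibly random action as a function of the current arrivals. Let $\mathcal Z$ be the polytope of vectors $z_n=Eb_n$, $z_{ij}=E\Delta_{ij}$ attained by rules. Put

$$V=\min_{z\in\mathcal Z}\Big[\sum_n(\bar q_n-z_n)^++\sum_{i<j}\big(|z_{ij}|-\zeta^{(i,j)}\big)^+\Big].$$

**Lemma 1.** *There is a polynomial $\varphi$ such that the following hold, with $t=2^{-\varphi(L)}$.*

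*(i) The requirement is feasible if and only if $V=0$. Otherwise $V>t(1+\sum_n\bar q_n)$.*

*(ii) It is feasible if and only if $((1-t)\mathbf q,\boldsymbol\zeta)$ is strictly feasible. It is strictly feasible if and only if $((1+t)\mathbf q,(1-t)\boldsymbol\zeta)$ is feasible.*

*Proof.* (i) If $V=0$, apply a minimizing rule in every period. The law of large numbers gives (3) and (4).

Conversely, under any causal policy the expected time average of $(b_n,\Delta_{ij})$ lies in $\mathcal Z$, and $E[b_nI_n]=P_nEb_n$. The averages are bounded and $\mathcal Z$ is compact, so (3) and (4) force $V=0$.

The number $V$ is the optimum of a linear program over mixtures of deterministic rules. This program has polynomially many rows. Its coefficients have polynomial length, since all arrival probabilities have a common denominator of polynomial length. Cramer's rule, applied to a basic optimal solution, gives the stated gap.

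(ii) Mixing a rule with the idle action shows that $(\kappa\mathbf q,\kappa\boldsymbol\zeta)$ is feasible whenever $(\mathbf q,\boldsymbol\zeta)$ is. Taking $\kappa=\sqrt{1-t}$ proves the forward direction of the first claim. In the reverse direction we get $V\le t\sum_n\bar q_n$, so $V=0$ by (i).

Finally, strict feasibility is equivalent to feasibility of $((1+u)\mathbf q,(1-u)\boldsymbol\zeta)$ for some $u\in(0,1]$. The largest such $u$ is the optimum of a linear program of the same kind. It is therefore at least $t$, for a large enough $\varphi$. $\square$

### B. Proofs of Theorems 1 and 2

Take borrowers $i=0,\dots,d$ and lenders $j=0,\dots,d$, so that $m=2d+2$. Borrower $i$ is *active* if $X_i=1$, where $X_0,\dots,X_d$ are independent fair bits. Let $Y$ be the incidence matrix of a matching between the active borrowers and the lenders, chosen possibly at random after seeing the bits. Let $\mathcal M_d$ be the polytope of all means $y=EY$.

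Edges can be deleted at random, so $0\le y\le y'\in\mathcal M_d$ implies $y\in\mathcal M_d$. Also, $\mathcal M_d$ lies in $[0,1/2]^{(d+1)^2}$ and contains one half of every unit vector. It therefore has explicit inner and outer balls.

**Lemma 2.** *Each class contains a system with $2d+2$ operators, and an explicit affine map from matrices $y$ to requirements, such that $y\ge0$ is mapped to a feasible requirement if and only if $y\in\mathcal M_d$.*

*Proof.* In the *main region*, the lenders have no clients. Borrower $i$ has one client with a packet in every period, and a second client with arrivals distributed as $X_i$. By (2), the possible transfers in this region are exactly the matchings $Y$.

For class (a), use only the main region. Require $1$ for the first client of $i$ and $\sum_jy_{ij}$ for the second. Give borrower $i$ and lender $j$ the sharing bound $y_{ij}$, and give all other pairs the bound $0$.

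If a rule with mean matching $y'$ meets this requirement, then $y'\le y$ and $\sum_jy'_{ij}\ge\sum_jy_{ij}$ for every $i$. Hence $y=y'\in\mathcal M_d$. Conversely, a matching with mean $y$ meets the requirement when each borrowed timeslot serves the second client.

For class (b), require nothing in the main region, and add one region for each borrower $i$ and lender $j$. In it, $i$ has no clients, $j$ has two, and every other operator has one. All these clients have a packet in every period. The only possible transfer there is one timeslot from $i$ to $j$; let $\rho_{ij}$ be its mean. Require $1$ and $y_{ij}+\zeta_0$ for the two clients of $j$, and $0$ for the others.

Feasibility gives $y_{ij}+\zeta_0\le\rho_{ij}\le y'_{ij}+\zeta_0$. Hence $y\le y'$, and so $y\in\mathcal M_d$. Conversely, if $y\in\mathcal M_d$, take $y'=y$ and $\rho_{ij}=y_{ij}+\zeta_0\le1$. $\square$

Fix integers $a_1\ge\dots\ge a_d\ge1$ and $\beta\ge0$. Define weights by

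$$w_{ij}=a_i(d+1-j)\ \ (i\ge1),\qquad w_{00}=\beta,\qquad w_{0j}=0\ \ (j\ge1).$$

Write $a\cdot X=\sum_{i\ge1}a_iX_i$ and $\pi_i=\sum_{1\le l<i}X_l$. Let $h(\beta)=\max_{y\in\mathcal M_d}\langle w,y\rangle$.

**Lemma 3.** *There is a constant $h_0$, independent of $\beta$, with*

$$h(\beta)=h_0+\tfrac12E(\beta-a\cdot X)^+ .\tag{5}$$

*Suppose that the $a_i$ are distinct. Then the maximum-weight matchings with $Y_{0j}=0$ for all $j\ge1$ are exactly the following.*

- *Each active borrower $i\ge1$ receives lender $\pi_i+Y_{00}$.*
- *If $X_0=1$, then $Y_{00}=1$ when $a\cdot X<\beta$, $Y_{00}=0$ when $a\cdot X>\beta$, and $Y_{00}$ is arbitrary when $a\cdot X=\beta$.*

*Proof.* Giving borrower $0$ a lender $j\ge1$ gains nothing, so we ignore such edges. Fix $Y_{00}$. At least $d$ lenders remain for the other borrowers, and all their weights are positive. By the rearrangement inequality, it is optimal to give the active borrowers the lowest-numbered remaining lenders in order. This optimum is unique when the $a_i$ are distinct.

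Changing $Y_{00}$ from $0$ to $1$ thus changes the optimal weight by $\beta-a\cdot X$. The change is possible exactly when $X_0=1$. Taking expectations gives (5). $\square$

*Proof of Theorem 1.* By (5), for $\beta\ge1$,

$$h(\beta+1)-2h(\beta)+h(\beta-1)=2^{-d-1}\,\#\{x\in\{0,1\}^d:a\cdot x=\beta\}.$$

By Lemma 2, an admission test gives a membership oracle for $\mathcal M_d$. Fact 1 then yields the three values of $h$ within $2^{-d-5}$, which determines the count. This takes polynomially many calls of polynomial length, all with $m=2d+2$.

The standard reduction from 3-SAT to subset sum preserves the number of solutions. Its number of items is linear in the number of variables and clauses. The first property gives #P-hardness. By the second, a test running in time $2^{o(m)}L^{O(1)}$ would solve 3-SAT in time subexponential in the number of variables and clauses. This contradicts ETH, by the sparsification lemma [15]. $\square$

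For Theorem 2, the *extension complexity* of a polyhedron is the least number of inequalities in a polyhedron that projects onto it. It does not increase under affine images, affine preimages or intersection with an affine subspace.

**Fact 2** ([9]). *There is an infinite family of bounded-degree graphs whose independent set polytopes have extension complexity $2^{\Omega(\nu/\log\nu)}$, where $\nu$ is the number of vertices.*

*Proof of Theorem 2.* Let the $a_i$ be distinct, and let $\mathcal X=\{x\in\{0,1\}^d:a\cdot x=\beta\}$ be nonempty. We first obtain $\operatorname{conv}\mathcal X$ from $\mathcal M_d$.

Intersect $\mathcal M_d$ with the affine subspace given by

$$y_{0j}=0\ (j\ge1),\qquad\langle w,y\rangle=h(\beta),\qquad y_{00}=\tfrac12\text{Prob}\{a\cdot X<\beta\}+2^{-d-1}.$$

The first two conditions say that $Y$ is almost surely one of the matchings in Lemma 3. The only remaining freedom lies in the numbers

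$$t_x=\text{Prob}\{Y_{00}=1\mid X_0=1,\ (X_1,\dots,X_d)=x\}\in[0,1],\qquad x\in\mathcal X .$$

The third condition says that $\sum_xt_x=1$. For $i\ge1$, Lemma 3 gives

$$\sum_jj\,y_{ij}=E[X_i\pi_i]+\tfrac12E\big[X_i\mathbf 1\{a\cdot X<\beta\}\big]+2^{-d-1}\sum_{x\in\mathcal X}t_xx_i .$$

The first two terms are constants. Hence $\operatorname{conv}\mathcal X$ is an affine image of the intersection.

Now take a graph from Fact 2, and attach a new neighbor to each isolated vertex. The original polytope is a projection of the new one. Introduce binary variables $x_v,\bar x_v,x_e$ and the equations

$$x_v+\bar x_v=1\ \text{ for each vertex }v,\qquad x_u+x_v+x_e=1\ \text{ for each edge }e=uv .$$

Multiply these equations by distinct powers of $4$ and add them. Each left side is at most $3$, so no carries occur, and the resulting equation $a\cdot x=\beta$ has the same binary solutions.

The coefficients are positive. They are also distinct, since different variables occur in different sets of equations. There are $d=O(\nu)$ variables, which we sort by coefficient. The polytope $\operatorname{conv}\mathcal X$ projects onto the independent set polytope. So $\mathcal M_d$ has extension complexity $2^{\Omega(d/\log d)}$.

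By Lemma 2, a description of the feasibility region gives one of $\mathcal M_d$ after adding the $(d+1)^2$ inequalities $y\ge0$. The theorem follows. $\square$

### C. Proofs of Theorems 3 and 4

The function $H$ is a sum over regions, so we fix one region and drop its index. Clients of negative weight need not be scheduled, so we may take $\boldsymbol\theta\ge0$. A timeslot lent by $j$ to $i$ costs $c_{ji}=\sigma_{ij}$, where $\sigma_{ji}=-\sigma_{ij}$.

Call a client *active* if it has a packet. Let $\Lambda=\{j:A^j\le T\}$, and let $B$ contain the other operators. Define convex functions

$$f_j(p)=(T-A^j)\,p^+\quad(j\in\Lambda),\qquad f_i(p)=\sum_n(\theta_n-p)^+\quad(i\in B).$$

The last sum runs over the active clients of $i$ other than its $T$ heaviest. We call these its *overflow clients*. Put $f(\mathbf p)=\sum_if_i(p_i)\ge0$, summed over all operators.

**Lemma 4.** *The optimal value of a period is the total weight of each operator's $\min(A^i,T)$ heaviest active clients, plus*

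$$\tau=\min\{f(\mathbf p):p_i-p_j\le c_{ji}\text{ for all }j\in\Lambda,\ i\in B\}.\tag{6}$$

*Proof.* Each operator serves its heaviest clients with its own timeslots. What remains is a network flow problem, whose linear relaxation is integral. Its variables are $u_n\in[0,1]$ for the overflow clients, $v_j\in[0,T-A^j]$ for $j\in\Lambda$, and $S^{j\to i}\ge0$. It maximizes $\sum_n\theta_nu_n-\sum c_{ji}S^{j\to i}$ subject to

$$\sum_{n\text{ of }i}u_n=\sum_jS^{j\to i},\qquad v_j=\sum_iS^{j\to i}.$$

Dualizing these equations with multipliers $p_i$ and $p_j$ gives (6). $\square$

We need two classical identities.

**Fact 3** (Brianchon–Gram; see [16]). *For a full-dimensional polytope $\Pi$, we have $\mathbf 1_\Pi=\sum_Q(-1)^{\dim Q}\mathbf 1_{C_Q}$. The sum is over all nonempty faces $Q$, including $\Pi$, and $C_Q$ is defined by the facet inequalities that are tight on $Q$.*

**Fact 4** (Euler characteristic; see [17, Section I.7]). *If a finite linear combination of indicators of nonempty closed convex sets is identically zero, then its coefficients sum to zero.*

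A *forest* below is a set of arcs $(j,i)$ with no cycle when directions are ignored. Two opposite arcs count as a cycle.

**Lemma 5.** *Given $\Lambda,\boldsymbol\theta,c$ and $\eta>0$, we can compute costs $c'_{ji}$ for all ordered pairs and a family $\mathcal T$ of at most $32^m$ forests, in time $2^{O(m)}$ times a polynomial. For every arrival vector that gives this $\Lambda$,*

$$\Big|\tau-\sum_{F\in\mathcal T}(-1)^{m-1-|F|}\tau_F\Big|\le\eta N,$$

*where $\tau_F=\min\{f(\mathbf p):p_i-p_j\le c'_{ji}\text{ for all }(j,i)\in F\}$.*

*Proof.* Let $C=1+\max|c_{ji}|$ and $M=\theta_{\max}+2C$. Keep the costs of the arcs from $\Lambda$ to $B$, and give every other arc cost $M$. Let $D$ be a common denominator of these costs, and decrease $\eta$ if necessary so that $\eta\le1/D$. Obtain $c'$ by adding $\eta2^{-l}$ to the cost of the $l$-th arc, for $l=1,2,\dots$.

At most $N$ timeslots are transferred, so this changes (6) by at most $\eta N$. No signed sum of $c'$ around a cycle vanishes. Indeed, such a sum is a multiple of $1/D$ plus a nonzero number of absolute value less than $1/D$.

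Let $\Pi$ be defined by $p_i-p_j\le c'_{ji}$ for all arcs. The additional constraints do not change the minimum in (6). To see this, clip the prices in $\Lambda$ to $[0,\theta_{\max}+C]$ and those in $B$ to $[-C,\theta_{\max}]$. Clipping preserves the constraints in (6) and does not increase $f$. Afterwards all price differences are at most $M$.

Modulo adding a constant to all coordinates, $\Pi$ is a polytope of dimension $m-1$. An interior point has prices $0$ on $\Lambda$ and $-C$ on $B$. At any point of $\Pi$ the tight arcs form a forest, so their constraints are linearly independent.

Let $\mathcal T$ be the family of these forests. They correspond one-to-one to the faces, and the face of $F$ has dimension $m-1-|F|$. Write $\epsilon_F=(-1)^{m-1-|F|}$, and let $C_F$ be the set on which the constraints in $F$ hold. Fact 3 gives

$$\mathbf 1_\Pi=\sum_{F\in\mathcal T}\epsilon_F\mathbf 1_{C_F}.$$

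Multiply by the indicator of the closed convex set $\{f\le s\}$ and apply Fact 4. All the minima are attained, since $f$ is piecewise linear and nonnegative. We obtain

$$\mathbf 1\{\min\nolimits_\Pi f\le s\}=\sum_F\epsilon_F\mathbf 1\{\tau_F\le s\}.$$

Large $s$ gives $\sum_F\epsilon_F=1$. Subtracting the displayed identity from this one and integrating over $s\ge0$ gives $\min_\Pi f=\sum_F\epsilon_F\tau_F$.

It remains to list $\mathcal T$. At a vertex, the tight arcs form a spanning tree $F$. That vertex is the unique maximizer over $\Pi$ of $\sum_{(j,i)\in F}(p_i-p_j)$. The coefficient vector of this function is integral and has $\ell_1$ norm at most $2m$. There are at most $2^m\binom{3m}{m}\le16^m$ such vectors, and solving a linear program for each finds all vertices. The family $\mathcal T$ consists of the subsets of their trees. $\square$

**Lemma 6.** *For any forest $F$ and any $\Lambda$ of positive probability, $E[\tau_F\mid\Lambda]$ can be computed exactly in polynomial time.*

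*Proof.* The problem separates over the components of $F$, so consider one tree. Choose offsets with $o_i-o_j=c'_{ji}$ on its arcs. Put $p_i=o_i+x_i$ and $g_i(x)=f_i(o_i+x)$. The constraints become $x_i\le x_j$ for $(j,i)\in F$.

All possible breakpoints of the $g_i$ lie among known numbers $t_1<\dots<t_J$, with $J\le N+m$. They are the numbers $\theta_n-o_i$ for clients of $i\in B$, and $-o_j$ for $j\in\Lambda$. Clipping every $x_i$ to $[t_1,t_J]$ preserves the constraints and does not increase the objective.

Let $\gamma_{i,l}$ be the slope of $g_i$ on $(t_l,t_{l+1})$. Call a set $U$ of nodes *closed* if $i\in U$ and $(j,i)\in F$ imply $j\in U$. We claim that the minimum for this tree is

$$\sum_ig_i(t_1)+\sum_{l<J}(t_{l+1}-t_l)\min_{U\text{ closed}}\sum_{i\in U}\gamma_{i,l}.\tag{7}$$

Expression (7) is a lower bound, because every set $\{i:x_i>t\}$ is closed.

For equality, let $U_l$ be the smallest minimizer for interval $l$. It exists because closed sets, and hence minimizers, are preserved by unions and intersections. Optimality of $U_l$ shows that $U_{l+1}\setminus U_l$ has nonnegative total slope on interval $l$. By convexity, the same holds on interval $l+1$. So $U_l\cap U_{l+1}$ is also a minimizer for interval $l+1$, which forces $U_{l+1}\subseteq U_l$. These nested sets are the level sets of a feasible $x$ that attains (7).

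Given $\Lambda$, different operators are still independent. Let $A^i(p)$ count the active clients of $i$ with weight above $p$. The slope of $f_i$ at $p$ is

$$-(A^i(p)-T)^+\ \text{ for }i\in B,\qquad (T-A^i)\mathbf 1\{p>0\}\ \text{ for }i\in\Lambda .$$

It is an integer in $[-N,N]$. Its conditional law follows from the joint law of $(A^i(p),A^i)$, which we compute by adding one client at a time. This also gives the conditional mean of $g_i(t_1)$, which is zero for $i\in\Lambda$ and equals $-\sum_l(t_{l+1}-t_l)\gamma_{i,l}$ for $i\in B$.

Finally, fix $l$ and root the tree. Call a non-root node *forced* if membership of its parent in a closed set implies its own membership. For a node $v$, let $W_v$ be the least total slope of a closed subset of its subtree containing $v$, minus the least total slope of one omitting $v$. Optimizing separately over the children $u$ of $v$ gives

$$W_v=\gamma_{v,l}+\sum_{u\text{ forced}}\max(W_u,0)+\sum_{u\text{ not forced}}\min(W_u,0).$$

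The same recursion shows that the minimum over closed sets is $\sum_v\min(W_v,0)$, summed over the root and all forced nodes.

The terms in the recursion for $W_v$ are independent integers, and $|W_v|\le mN$. All their laws are therefore obtained by polynomial-size convolutions. Linearity of expectation now evaluates (7). $\square$

*Proof of Theorem 3.* The expected weight served by an operator's own timeslots is $\int_0^\infty E\min(A^i(p),T)\,dp$, which is a finite sum computable in polynomial time. Apply Lemmas 5 and 6 to each region and each of the at most $2^m$ sets $\Lambda$. By Lemma 4, this evaluates $H$ to any accuracy, in time $2^{O(m)}$ times a polynomial in the input length and the number of accuracy bits.

We have

$$(\bar q-z)^+=\max_{\theta\in[0,1]}\theta(\bar q-z),\qquad(|z|-\zeta)^+=\max_{|\sigma|\le1}(\sigma z-|\sigma|\zeta).$$

The minimax theorem therefore shows that the minimum of $G$ in step 2 is $-V$. Use Fact 1 to approximate it within $2^{-\varphi(L)}/3$. By Lemma 1, this decides whether $V=0$. $\square$

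*Proof of Theorem 4.* Lemma 1 and the minimax argument apply with one price $\sigma_i$ per operator. The costs become $c_{ji}=\sigma_i-\sigma_j$, so the constraints in (6) read $p_i-\sigma_i\le p_j-\sigma_j$.

The functions $f_i$ are nonincreasing on $B$ and nondecreasing on $\Lambda$. We may therefore give all the numbers $p_i-\sigma_i$ a common value $x$. The objective becomes $\int_x^\infty\Phi+\int_{-\infty}^x\Psi$, where

$$\Phi(x)=\sum_i\big(A^i(\sigma_i+x)-T\big)^+,\qquad\Psi(x)=\sum_j(T-A^j)^+\mathbf 1\{\sigma_j+x>0\}.$$

Since $\Phi$ is nonincreasing and $\Psi$ is nondecreasing, $\tau=\int_{-\infty}^{\infty}\min(\Phi,\Psi)\,dx$.

The integrand is constant between at most $N+m$ known points and vanishes outside their range. For fixed $x$, the pair $(\Phi(x),\Psi(x))$ is a sum of $m$ independent integer vectors with entries in $[0,N]$. Its law is computable in polynomial time, with no conditioning on $\Lambda$. Thus $H$ can be evaluated in polynomial time, and Fact 1 completes the proof. $\square$
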